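# A Speed Limit for the Hessian Spectrum in Double Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The peak of a double descent curve is commonly traced to the collapse of the smallest non-zero Hessian eigenvalue $\lambda_r$. We ask how quickly this collapse can happen, or equivalently, what a Hessian computed from $n$ samples reveals about other sample sizes. Consider a sum of $n$ i.i.d. per-sample Gauss–Newton matrices whose mean is at most the identity. We prove that, in the proportional regime, its limiting spectrum on the scale $\sqrt\lambda$ is 1-Lipschitz in $\sqrt n$. We assume no independence between coordinates, no tail condition and no general position, and the constant 1 is optimal. Thus $\sqrt{\lambda_r}$ bounds from below the distance to the nearest peak. We also prove that the limiting Hessian rank is real-analytic in the sample size wherever the gap above zero is open. Every singularity $n_*$ of the rank curve, however mild, therefore forces $\lambda_r\le(\sqrt n-\sqrt{n_*})^2+o(n)$ along the entire curve. The same laws govern the dependence on width for one-hidden-layer networks at initialization.

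## 1 Introduction

In double descent (Belkin et al., 2019), the test loss rises sharply at a critical ratio of parameters to samples and falls again beyond it. Singh et al. (2022) relate this peak, for finite-width networks, to the smallest non-zero eigenvalue $\lambda_r$ of the Hessian. For one output and sub-Gaussian Jacobians, they bound this eigenvalue at initialization by a multiple of $(1-c\sqrt{p/n})^2$, where $p$ counts parameters and $c$ depends on the distribution. For several outputs or redundant features, they argue informally that the Hessian *rank* locates the collapse.

This account describes a family of Hessians, one for each problem size. In practice one usually has a single Hessian. If its smallest non-zero eigenvalue is large, could a peak still lie at a slightly different sample size? In other words, **how fast can the Hessian spectrum move as data are added?**

Standard perturbation bounds do not settle this. Adding $\varepsilon n$ samples is a perturbation whose rank can be proportional to the dimension. Its operator norm need not be small either, since a single sample can already contribute a norm of order $n$. Neither bound prevents a new band of eigenvalues from appearing inside a gap. For the dependent and degenerate features produced by network Jacobians, there is in general no equation for the limiting spectrum to fall back on.

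We show that the spectrum nevertheless obeys a universal speed limit, which is exactly the speed of the Gaussian edges $|\sqrt n\pm\sqrt p|$.

**Contributions**

- Section 3: We prove that the whole limiting spectrum, on the scale $\sqrt\lambda$, moves at speed at most one in $\sqrt n$.
- Section 4: We show that an open gap makes the rank curve analytic. This gives a sharp bound on $\lambda_r$ from any singularity of that curve. We also obtain, from one Hessian, a sharp window of sample sizes containing no peak.
- Section 5: We transfer the results from sample size to network width, on an arbitrary fixed dataset.

## 2 Setup and background

Let $f_\theta$ be a model with $p$ parameters and $K$ outputs, and let the loss $\ell$ be convex in the outputs, as squared error and cross-entropy are. Fix $\theta$ independently of the i.i.d. sample. With $J_i\in\mathbb R^{K\times p}$ the Jacobian at the $i$-th input, put

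$$H_i=J_i^\top[\nabla_f^2\ell_i]J_i,\qquad \Sigma_n=\sum_{i=1}^nH_i,\qquad C=\mathbb EH_1 .$$

Then $\Sigma_n/n$ is the outer-product (Gauss–Newton) Hessian. We write $\lambda_r(\cdot)$ for the smallest non-zero eigenvalue, with $\lambda_r(0)=\infty$. The only structure we use is that **the $H_i$ are i.i.d. positive semidefinite $p\times p$ matrices of rank at most $K$**.

### 2.1 Spectrum, rank curve and gap

We consider a sequence of such problems, in which $p$, $K$ and the law of $H_1$ may all vary. Sample sizes are measured against the parameter-counting threshold $n_0=p/K$. For $a\ge0$, put

$$n=\lfloor a^2n_0\rfloor,\qquad s_j(a)=\sqrt{\lambda_j(\Sigma_n)/n_0},\quad j=1,\dots,p .$$

**Assumption 1.** $C\preceq I$ and $n_0\to\infty$.

**Assumption 2.** For each $a\ge0$, the measure $\mathbb E\,p^{-1}\sum_j\delta_{s_j(a)}$ converges weakly to a limit $\mu_a$, and $\mathbb E\operatorname{rank}(\Sigma_n)/p$ converges to a limit $\rho(a)$.

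**Assumption 3.** $\|H_1\|/n_0$ is bounded in probability.

**Note on the assumptions.** Once $C$ is finite, $C\preceq I$ is a normalization. One can divide the $H_i$ by $\|C\|$, or whiten them, without changing any rank. Assumption 2 always holds along a subsequence (Appendix A.1), and Corollary 7 dispenses with it. Assumption 3 is automatic for bounded $K$, because $\mathbb E\|H_1\|\le\operatorname{tr}C\le Kn_0$. We need it only to distinguish exact zeros from vanishingly small eigenvalues.

**Definition 1.** We call $\rho$ the *rank curve* and $S(a)=\operatorname{supp}\mu_a\cup\{0\}$ the *spectrum*. The *gap* is

$$g(a)=\sup\big\{t\ge0:\ \mathbb E\,\#\{j:0<s_j(a)<t\}=o(p)\big\}.$$

The gap disregards $o(p)$ stray eigenvalues. Whenever it is finite, it satisfies (Appendix A.1)

$$\sqrt{\lambda_r(\Sigma_n)/n_0}\le g(a)+o_P(1).\tag{1}$$

### 2.2 The double cone theorem in brief

Our main external tool comes from axiomatic quantum field theory. Appendix A.2 recalls its derivation.

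**Proposition 2** (Vladimirov, 1960; Borchers, 1961). *Let $u$ be a tempered distribution on $\mathbb R^2$, with coordinates $(a,s)$ and dual coordinates $(\xi,t)$. Suppose its Fourier transform is supported in $\{|\xi|\le|t|\}$. If $u$ vanishes on $J\times(s_0-\eta,s_0+\eta)$ for some open interval $J\ni a_0$, then $u$ vanishes on $\{|a-a_0|+|s-s_0|<\eta\}$.*

The interval $J$ may be arbitrarily short, and the conclusion does not depend on its length.

## 3 Speed limit for the spectrum

All proofs are in Appendix A.

> **Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $a,b>0$, $s_0\ge0$ and $\eta>|a-b|$. Then*
> $$\mu_a\{s>0:|s-s_0|<\eta\}=0\quad\Longrightarrow\quad\mu_b\{s>0:|s-s_0|<\eta-|a-b|\}=0 .$$
> *In particular, the Hausdorff distance between $S(a)$ and $S(b)$ is at most $|a-b|$.*

The theorem covers the top edge, the bottom edge and all internal gaps. The case $s_0=0$ adds something that the Hausdorff bound misses: while the gap above zero is open, no band can emerge from the kernel, even though the rank may be growing.

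The mechanism is the following property of the spectrum as a function of the sample size.

**Proposition 4.** *Under Assumptions 1 and 2, for each real $t$ the function*

$$a\longmapsto F(a,t)=\int\cos(ts)\,\mu_{|a|}(ds)$$

*extends from $\mathbb R$ to an entire function satisfying $|F(a,t)|\le e^{|t|\,|\operatorname{Im}a|}$.*

Proposition 4 supplies the Fourier condition of Proposition 2. An elementary argument shows that a gap present at $a$ is already present, slightly narrowed, on a short interval to the left of $a$. The double cone theorem then extends it in both directions at the sharp rate.

**Remark.** To prove Proposition 4, we realize all sample sizes through one matrix pencil $A+aW$ with $\|W\|\le1$. Weyl's inequality for this pencil would not give Theorem 3, because its spectrum includes that of every subsample, however unlikely. The theorem concerns which parts of that spectrum carry weight in the limit.

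**Related work.** For linear images of vectors with independent entries, the edges can be read from the Marchenko–Pastur equation (Marchenko and Pastur, 1967; Silverstein and Choi, 1995). For isotropic vectors with dependent coordinates, the Marchenko–Pastur law requires a concentration property of quadratic forms (Yaskov, 2016). Chafaï and Tikhomirov (2018) extend the edges of Bai and Yin (1993) under tail conditions on projections. Theorem 3 also applies when none of these descriptions holds. Our pencil is a finite version of the representation of a Poisson process by displaced creation and annihilation operators (Hudson and Parthasarathy, 1984), on the toy Fock space of Meyer (1993). That representation is classical. We are not aware of its previous use to control spectral edges in this generality.

## 4 The smallest non-zero eigenvalue

### 4.1 The gap and the rank curve

> **Theorem 5.** *Under Assumptions 1–3,*
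> $$g(b)\ge g(a)-|a-b|\qquad\text{for all }a,b>0,$$
> *and $\rho$ is real-analytic on the open set $\{a>0:g(a)>0\}$.*

Reading this in the contrapositive gives an eigenvalue bound from rank information alone.

> **Corollary 6.** *Under Assumptions 1–3, suppose that $\rho$ is not real-analytic at $a_*>0$, and put $n_*=a_*^2n_0$. Then for every $a>0$ and $n=\lfloor a^2n_0\rfloor$,*
> $$\lambda_r(\Sigma_n)\le(\sqrt n-\sqrt{n_*})^2+o_P(n).$$

**Takeaways.** (a) If we normalize by $\|C\|$ and then undo the normalization, the bound reads

$$\lambda_r(\Sigma_n/n)\le\|C\|\Big[\big(1-\sqrt{n_*/n}\big)^2+o_P(1)\Big].$$

This is the form used by Singh et al. (2022). It now holds without sub-Gaussianity and for several outputs, and the rank curve determines the constant.

(b) The rank curve need not saturate at $n_*$, or even have a corner there. A jump in its hundredth derivative closes the gap, and the same bound applies.

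### 4.2 Consequences for double descent

The next statement compares two observed Hessians, uniformly over all distributions.

> **Corollary 7.** *Fix $K$ and $\varepsilon\in(0,1)$. There is $p_0$ such that the following holds for all $p\ge p_0$, every law of $H_1$ with $C\preceq I$, and all integers $n,m\in[\varepsilon p,p/\varepsilon]$. With probability at least $1-\varepsilon$, all but at most $\varepsilon p$ of the non-zero eigenvalues $\lambda$ of $\Sigma_m$ satisfy*
> $$\sqrt\lambda\ \ge\ \sqrt{\lambda_r(\Sigma_n)}-|\sqrt m-\sqrt n|-\varepsilon\sqrt p .$$

To translate this into risk, take $H_i=J_i^\top J_i$ and fit the linearized model to $m=\lfloor b^2n_0\rfloor$ samples by ridge regression with penalty $\gamma n_0$. Independent label noise with identity covariance contributes

$$V_\gamma(b)=K^{-1}\operatorname{tr}\big[C\,\Sigma_m(\Sigma_m+\gamma n_0I)^{-2}\big]$$

to the population squared error per output. By a *peak* we mean a divergence of this variance when the dimension grows first and the penalty is then removed.

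> **Corollary 8.** *Under Assumptions 1 and 2, let $a,b>0$ with $|a-b|<g(a)$. Then for every fixed $\gamma>0$,*
> $$V_\gamma(b)\le\frac{\rho(b)}{(g(a)-|a-b|)^2}+o_P(1).$$

The bound does not depend on $\gamma$. In view of (1), a Hessian with $\lambda_r(\Sigma_n/n)\ge\kappa\|C\|$ therefore excludes a peak at all sample sizes $m\asymp n$ in the window $|\sqrt{m/n}-1|<\sqrt\kappa$.

### 4.3 Sharpness and examples

**Gaussian features.** Let $H_1=xx^\top$ with $x\sim N(0,I_p)$. The Marchenko–Pastur law gives

$$S(a)=\{0\}\cup[\,|1-a|,\,1+a\,],\qquad\rho(a)=\min(a^2,1),\qquad g(a)=|1-a| .$$

Both edges move at speed one, and Corollary 6 is an asymptotic equality (Bai and Yin, 1993). The window in Corollary 8 reaches exactly to the peak at $a=1$.

**A collapse without a corner.** Consider the tied linear autoencoder $f_W(x)=W^\top Wx$ at $W=I_d/2$, with $x\sim N(0,I_d)$. Skew-symmetric directions have zero derivative, so we restrict to symmetric directions $\Theta$, where the derivative is $\Theta x$. Then $p=d(d+1)/2$, $K=d$, $C=I$ and $\|H_1\|=\|x\|^2$.

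The Hessian acts by $\Theta\mapsto(\Theta G+G\Theta)/2$, where $G=\sum_ix_ix_i^\top$. Its eigenvalues are $(\lambda_j(G)+\lambda_k(G))/2$ for $j\le k$. Since $n/d\to a^2/2$, we get

$$\rho(a)=1-\Big(1-\frac{a^2}2\Big)_+^2,\qquad g(a)=\begin{cases}1-a/\sqrt2,&a\le\sqrt2,\\ a-\sqrt2,&a\ge\sqrt2.\end{cases}$$

The rank curve is continuously differentiable, and its second derivative jumps at $a_*=\sqrt2$. The gap closes there, and the bound $g(a)\le|a-a_*|$ is attained for all $a\ge a_*$.

**Saturation without a collapse.** For one-hot features, $H_1=p\,e_ze_z^\top$ with $z$ uniform, we have $\rho(a)=1-e^{-a^2}$ and $g\equiv1$. The rank passes from being limited by samples to being limited by parameters, but it does so analytically, and the gap stays open. Multiplying $H_1$ by an independent uniform variable on $[0,2]$ leaves $\rho$ unchanged and gives $g\equiv0$. So analyticity is necessary for an open gap but is not sufficient.

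## 5 The case of growing width

Fix arbitrary inputs $x_1,\dots,x_n\in\mathbb R^d$ and consider $f(x)=\sum_{j=1}^mv_j\phi(w_j^\top x)$, with the pairs $(v_j,w_j)\in\mathbb R^K\times\mathbb R^d$ drawn i.i.d. The Jacobian on the dataset is $Z=[Z_1,\dots,Z_m]$, with one $Kn\times(d+K)$ block per neuron. For squared error, the summed outer-product Hessian $Z^\top Z$ has the same non-zero eigenvalues as

$$ZZ^\top=\sum_{j=1}^mZ_jZ_j^\top .$$

These summands are i.i.d., positive semidefinite and of rank at most $d+K$. Their mean, assumed finite, is the infinite-width tangent kernel matrix.

After normalizing by that matrix, Theorems 3 and 5 and Corollaries 6 and 7 apply with $(n,p,K)$ replaced by $(m,Kn,d+K)$ in both assumptions and conclusions. The spectrum therefore moves at speed at most one in $\sqrt m$, and each singularity of the rank as a function of width closes the gap.

## 6 Discussion

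**Summary.** The Hessian spectrum cannot move faster than it does for isotropic Gaussian features. Its gap bounds the distance to the nearest variance peak and to the nearest singularity of the rank curve. Both bounds are attained.

**Related theoretical work on double descent.** Kuzborskij et al. (2021) and Singh et al. (2022) emphasize the role of $\lambda_r$. The distribution-free risk bounds of Holzmüller (2021), Mourtada (2022) and Ghosh and Belkin (2022) concern full-rank designs at a given sample size, and do not track spectral edges across sample sizes. Huang et al. (2026) show that degenerate covariance patterns can produce several peaks. The closest precedent we know for Theorem 5 is due to Rocks and Mehta (2022). In a solvable model with random linear features, they find that $\lambda_r$ vanishes along every phase boundary, including one where the test error stays finite. Theorem 5 proves such a principle for singularities of the rank under arbitrary feature distributions, with the optimal rate.

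**Limitations and directions for future work.** (a) The parameter is held fixed as the sample varies. It may be an initialization, a teacher, or a trained network evaluated on fresh or resampled data. We do not treat retraining at each sample size, which Singh et al. (2022) handle by assuming that eigenvalues at initialization and at the optimum are comparable. (b) Our lower bounds on eigenvalues permit $o(p)$ exceptions, which is why Corollary 8 takes the dimension to infinity before removing the penalty. (c) The compactness proof of Corollary 7 gives no explicit value of $p_0$.

## References

- Z. D. Bai and Y. Q. Yin (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21.
- M. Belkin, D. Hsu, S. Ma and S. Mandal (2019). Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS* 116.
- H. J. Borchers (1961). Über die Vollständigkeit lorentzinvarianter Felder in einer zeitartigen Röhre. *Nuovo Cimento* 19.
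- D. Chafaï and K. Tikhomirov (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Relat. Fields* 170.
- N. Ghosh and M. Belkin (2022). A universal trade-off between the model size, test loss, and training loss of linear predictors. arXiv:2207.11621.
- D. Holzmüller (2021). On the universality of the double descent peak in ridgeless regression. *ICLR*.
- L. Hörmander (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.
- K. H. Huang, H. Ye, S. Laha and M. Austern (2026). The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041.
- R. L. Hudson and K. R. Parthasarathy (1984). Quantum Ito's formula and stochastic evolutions. *Comm. Math. Phys.* 93.
- I. Kuzborskij, C. Szepesvári, O. Rivasplata, A. Rannen-Triki and R. Pascanu (2021). On the role of optimization in double descent: a least squares study. *NeurIPS*.
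- V. A. Marchenko and L. A. Pastur (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1.
- P.-A. Meyer (1993). *Quantum Probability for Probabilists*. Springer.
- J. Mourtada (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50.
- J. W. Rocks and P. Mehta (2022). Bias-variance decomposition of overparameterized regression with random linear features. arXiv:2203.05443.
- J. W. Silverstein and S.-I. Choi (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54.
- S. P. Singh, A. Lucchi, T. Hofmann and B. Schölkopf (2022). Phenomenology of double descent in finite-width neural networks. *ICLR*. arXiv:2203.07337.
- V. S. Vladimirov (1960). On the construction of envelopes of holomorphy for domains of a special type. *Dokl. Akad. Nauk SSSR* 134.
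- P. Yaskov (2016). Necessary and sufficient conditions for the Marchenko–Pastur theorem. *Electron. Commun. Probab.* 21.

## A Omitted proofs

### A.1 Preliminaries

**Rank inequality.** By eigenvalue interlacing, adding or removing $k$ samples changes the empirical spectral distribution function, and also $\operatorname{rank}/p$, by at most $Kk/p=k/n_0$. This has three consequences.

First, the mean spectral measures are tight, since their second moments are at most $a^2$. A diagonal argument over rational $a$, followed by the rank inequality, gives Assumption 2 along a subsequence. The limits satisfy

$$\sup_x|\mu_a([0,x])-\mu_b([0,x])|\le|a^2-b^2|,\qquad|\rho(a)-\rho(b)|\le|a^2-b^2|.\tag{2}$$

Second, replacing one sample changes the number of eigenvalues in any interval by at most $2K$. By the Efron–Stein inequality, that number has variance at most $2nK^2=o(p^2)$. So the empirical measures and normalized ranks also converge in probability.

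Third, the limits are unchanged if the sample size is altered by an amount whose expected absolute value is $o(n_0)$.

**Vanishing eigenvalues.** Put

$$e(a)=\mu_a(\{0\})-(1-\rho(a)),\qquad\tilde g(a)=\sup\{t\ge0:\mu_a((0,t))=0\}.$$

Here $e(a)$ is the limiting fraction of eigenvalues that are non-zero but tend to zero. It is non-negative by the portmanteau theorem and continuous by (2). If $t>0$ is not an atom of $\mu_a$, then

$$p^{-1}\,\mathbb E\,\#\{j:0<s_j(a)<t\}\longrightarrow e(a)+\mu_a((0,t)).\tag{3}$$

Therefore

$$g(a)=\tilde g(a)\ \text{ if }e(a)=0,\qquad g(a)=0\ \text{ if }e(a)>0.\tag{4}$$

For $t>g(a)$, the limit in (3) is positive. Together with concentration, this proves (1).

**A Poisson model with background.** Let $N(\cdot)$ be a unit-rate Poisson process, and let $B\succeq0$ be a random matrix with $\mathbb E\operatorname{tr}B=O(pn_0)$. Take $N$, $B$ and $(H_i)$ independent, and set

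$$\Sigma(a)=\frac1{n_0}\Big(B+\sum_{i\le N(a^2n_0)}H_i\Big),\qquad a\in\mathbb R .$$

Define $\mu_a,\rho,g,\tilde g,e$ from the square roots of the eigenvalues of $\Sigma(a)$. The limits again exist along a subsequence, and (2)–(4) remain valid.

For $B=0$ they equal the original limits, because $\mathbb E|N(t)-t|\le\sqrt t$. Sections A.3–A.5 treat this more general model. The background is needed only for the truncation in Section A.6.

### A.2 Proof of Proposition 2

We use two facts about the analytic wave front set $WF_A$ from Hörmander (1990).

- If $u$ is tempered and $\hat u$ is supported in a closed cone $\Gamma$, then $WF_A(u)\subset\mathbb R^2\times\Gamma$ (Lemma 8.4.17).
- If a real-analytic function $h$, restricted to $\operatorname{supp}u$, has a local extremum at $z$ and $dh(z)\ne0$, then $(z,\pm dh(z))\in WF_A(u)$ (Theorem 8.5.6).

Translate so that $a_0=s_0=0$. Suppose $z_1=(a_1,s_1)\in\operatorname{supp}u$ satisfies $|a_1|+|s_1|<\eta$. By reflection we may assume $a_1>0$. Put $h(a,s)=a+\sqrt{s^2+\varepsilon^2}$, with $\varepsilon>0$ small enough that $h(z_1)<\eta$.

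The set $\operatorname{supp}u\cap\{a\ge0,\ h\le h(z_1)\}$ is compact and non-empty. It lies in $\{|s|<\eta\}$, so by hypothesis it misses $\{a=0\}$. A minimizer $z$ of $h$ on this set is thus a local minimizer on $\operatorname{supp}u$. But $dh(z)=(1,s/\sqrt{s^2+\varepsilon^2})$ lies outside $\{|\xi|\le|t|\}$, contradicting the two facts. ∎

### A.3 Proof of Proposition 4

Fix $p$ and a large integer $M$, and condition on $B,H_1,\dots,H_M$. Put

$$c_M=\max\Big(1,\Big\|\frac1M\sum_{i\le M}H_i\Big\|\Big).$$

By the law of large numbers and $C\preceq I$, we have $c_M\to1$ almost surely as $M\to\infty$.

**The pencil.** Let $v_0,v_1$ be an orthonormal basis of $\mathbb R^2$, and put $\psi_a=a\sqrt{n_0/M}\,v_0+v_1$. For $\psi\in\mathbb R^2$, let

$$L_i(\psi)=I_2^{\otimes(i-1)}\otimes\psi^\top\otimes I_2^{\otimes(M-i)}.$$

Define a matrix $X(a)$, acting on $(\mathbb R^2)^{\otimes M}\otimes\mathbb R^p$, by stacking vertically the blocks

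$$n_0^{-1/2}\,I\otimes B^{1/2}\qquad\text{and}\qquad(n_0c_M)^{-1/2}L_i(\psi_a)\otimes H_i^{1/2},\quad i\le M.$$

Then $X(a)=A+aW$, where $A$ and $W$ do not depend on $a$. Since $L_i(v_0)^\top L_i(v_0)\preceq I$,

$$W^\top W=\frac1{Mc_M}\sum_iL_i(v_0)^\top L_i(v_0)\otimes H_i\preceq I .$$

**Its spectral measure.** For real $a$, the matrix $\psi_a\psi_a^\top$ has eigenvalues $\|\psi_a\|^2=1+a^2n_0/M$ and $0$. The squared inner products of the corresponding unit eigenvectors with $v_0$ are

$$q=\frac{a^2n_0}{M+a^2n_0}\qquad\text{and}\qquad1-q.$$

In the tensor product of these eigenbases, $X(a)^\top X(a)$ is block diagonal, with one block for each subset of $\{1,\dots,M\}$. Let $\Omega=v_0^{\otimes M}\otimes I_p$. For any function $\varphi$, we obtain

$$\Omega^\top\varphi\big(X(a)^\top X(a)\big)\Omega=\mathbb E_\beta\,\varphi\Big(\frac1{n_0}\Big[B+\frac{\|\psi_a\|^2}{c_M}\sum_{i\le M}\beta_iH_i\Big]\Big),\tag{5}$$

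where the $\beta_i$ are independent Bernoulli variables with mean $q$.

**Analytic continuation.** Form the real symmetric matrices

$$\mathcal A=\begin{pmatrix}0&A^\top\\A&0\end{pmatrix},\qquad\mathcal W=\begin{pmatrix}0&W^\top\\W&0\end{pmatrix}.$$

Let $R(a)$ be the upper-left block of $\exp(it(\mathcal A+a\mathcal W))$. For real $a$, it equals $\cos\big(t\sqrt{X(a)^\top X(a)}\big)$. For complex $a$, the Hermitian part of the exponent is $-t(\operatorname{Im}a)\mathcal W$. As $\|\mathcal W\|\le1$, this gives $\|R(a)\|\le e^{|t||\operatorname{Im}a|}$.

Averaging over $B,H_1,\dots,H_M$, the function $p^{-1}\mathbb E\operatorname{tr}[\Omega^\top R(a)\Omega]$ is entire and obeys the same bound.

**Limits.** Let $M\to\infty$ with $a$ real. The number of selected samples in (5) converges in law to a Poisson variable with mean $a^2n_0$, and $\|\psi_a\|^2/c_M\to1$. Our function therefore converges to $p^{-1}\mathbb E\operatorname{tr}\cos(t\sqrt{\Sigma(a)})$. As $p\to\infty$, this converges to $F(a,t)$. Vitali's theorem, applied to each limit in turn, gives the entire extension and its bound. ∎

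### A.4 Nearby sample sizes

Throughout this section, $0<b<a$ and $\delta=a^2-b^2$. Let $P$ be the spectral projector of $\Sigma(b)$ for a fixed subinterval of $(0,x_2]$, and suppose $\mathbb E\operatorname{tr}P>0$. Define the probability measure

$$\sigma_P(E)=\frac{\mathbb E\operatorname{tr}[P\,\mathbf 1_E(\Sigma(a))]}{\mathbb E\operatorname{tr}P}.$$

It has no mass at zero, because $\Sigma(a)\succeq\Sigma(b)$ implies that the range of $P$ lies in the range of $\Sigma(a)$. The increment $\Sigma(a)-\Sigma(b)$ is independent of $P$ and has mean $\delta C\preceq\delta I$. Using this, and $P\preceq I$, we get

$$\int x\,d\sigma_P\le x_2+\delta,\qquad\mathbb E\,\#\{j:\lambda_j(\Sigma(a))\in E\}\ge\sigma_P(E)\,\mathbb E\operatorname{tr}P.\tag{6}$$

**Lemma 9.** *Every positive point of $\operatorname{supp}\mu_b$ is within $2\sqrt\delta$ of a positive point of $\operatorname{supp}\mu_a$.*

*Proof.* Let $s>0$ belong to $\operatorname{supp}\mu_b$. Choose $0<x_1<s^2<x_2$ so close to $s^2$ that

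$$s-\sqrt{x_1}+\sqrt{2\Delta}\le2\sqrt\delta,\qquad\text{where }\Delta=x_2-x_1+\delta .$$

Let $P$ correspond to the interval $(x_1,x_2)$. Then $\liminf\mathbb E\operatorname{tr}P/p>0$. For $\gamma>0$,

$$\operatorname{tr}[P(\Sigma(a)+\gamma I)^{-1}]\le\operatorname{tr}[P(\Sigma(b)+\gamma I)^{-1}]\le\frac{\operatorname{tr}P}{x_1} .$$

Letting $\gamma\downarrow0$ gives $\int x^{-1}d\sigma_P\le1/x_1$. Combined with (6), this yields

$$\int\frac{(x-x_1)^2}x\,d\sigma_P\le(x_2+\delta)-2x_1+x_1=\Delta .$$

By Markov's inequality, the compact set $E=\{x>0:(x-x_1)^2/x\le2\Delta\}$ has $\sigma_P(E)\ge1/2$. By (6) and the portmanteau theorem, $\mu_a$ gives positive mass to $\{\sqrt x:x\in E\}$. Finally, each $x\in E$ satisfies $|\sqrt x-\sqrt{x_1}|\le|x-x_1|/\sqrt x\le\sqrt{2\Delta}$, so $|\sqrt x-s|\le2\sqrt\delta$. ∎

**Lemma 10.** *(i) If $e(b)>0$, then $g(a)\le\sqrt{2\delta}$.*

*(ii) If $e(a)>0$ and $\|H_1\|\le Ln_0$ almost surely for a constant $L$, then $g(b)\le\sqrt{2L\delta}/b$.*

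*Proof.* (i) Fix $\tau>0$ and let $P$ correspond to $(0,\tau^2)$. Then $\liminf\mathbb E\operatorname{tr}P/p\ge e(b)$. By (6) and Markov's inequality, the expected number of eigenvalues of $\Sigma(a)$ in $(0,2(\tau^2+\delta)]$ is at least $\frac12\mathbb E\operatorname{tr}P$. Hence $g(a)^2\le2(\tau^2+\delta)$. Let $\tau\downarrow0$.

(ii) Stack the blocks $X_0=(B/n_0)^{1/2}$ and $X_i=(H_i/n_0)^{1/2}$, for $1\le i\le N(a^2n_0)$, into a matrix $X$. Then $X^\top X=\Sigma(a)$. Let the orthonormal columns of $U$ be the left singular vectors of $X$ with singular values in $(0,\tau)$, and let $k$ be their number. We have $\liminf\mathbb Ek/p\ge e(a)$. Write $U_i$ for the row blocks of $U$.

Take independent Bernoulli variables $\beta_i$ with mean $b^2/a^2$. Let $\Lambda$ be block diagonal, acting as the identity on block $0$ and as multiplication by $\beta_ia^2/b^2$ on block $i$. These random weights have mean $1$ and variance $\delta/b^2$. Put $Y=\Lambda^{1/2}X$ and $V=\Lambda^{1/2}U$.

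The columns of $V$ lie in the range of $Y$. Moreover, $\mathbb E\|V\|_F^2=\mathbb Ek$ and $\|V\|^2\le a^2/b^2$. Averaging over the weights gives

$$\mathbb E_\beta\|Y^\top V\|_F^2=\|X^\top U\|_F^2+\frac\delta{b^2}\sum_{i\ge1}\|X_i^\top U_i\|_F^2\le\Delta k,\qquad\Delta=\tau^2+\frac{L\delta}{b^2}.$$

Thus $E\mapsto\mathbb E\operatorname{tr}[V^\top\mathbf 1_E(YY^\top)V]/\mathbb Ek$ is a probability measure on $(0,\infty)$ with mean at most $\Delta$. By Markov's inequality and the bound on $\|V\|$, the expected number of eigenvalues of $Y^\top Y$ in $(0,2\Delta]$ is at least $b^2\,\mathbb Ek/(2a^2)$.

By Poisson thinning, $n_0^{-1}(B+\sum_i\beta_iH_i)$ has the law of $\Sigma(b)$. This matrix is dominated by $Y^\top Y$ and has the same kernel, so it has at least as many eigenvalues in $(0,2\Delta]$. Hence $g(b)^2\le2\Delta$. Let $\tau\downarrow0$. ∎

### A.5 Proof of Theorem 3

Let $\bar\mu_b$ be the symmetrization of $\mu_b$ about zero, and consider the tempered measure $u=db\,\bar\mu_b(ds)$ on $\mathbb R^2$. Its partial Fourier transform in $s$ is $F(b,t)$. By Proposition 4 and the Paley–Wiener–Schwartz theorem, the Fourier transform of $F(\cdot,t)$ is supported in $[-|t|,|t|]$ for every $t$. Hence $\hat u$ is supported in $\{|\xi|\le|t|\}$. The same holds for $s\,u$, since multiplication by $s$ differentiates the transform. This factor removes the atom at zero.

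Assume the hypothesis of the theorem and fix a small $\varepsilon>0$. Choose a non-empty open interval $J\subset(0,a)$ with right endpoint $a$, on which $2\sqrt{a^2-b^2}<\varepsilon$. By Lemma 9, for $b\in J$ the measure $\mu_b$ has no positive support point in

$$I_\varepsilon=\{s:|s-s_0|<\eta-\varepsilon\}.$$

Since $s_0\ge0$, we have $|s|\in I_\varepsilon$ whenever $s\in I_\varepsilon$. So $s\,u$ vanishes on $J\times I_\varepsilon$.

Apply Proposition 2 at a point $a_0\in J$. Letting $a_0\uparrow a$ and then $\varepsilon\downarrow0$ shows that $s\,u$ vanishes on

$$\{(b,s):|b-a|+|s-s_0|<\eta\}.$$

Now fix $b$, and let $\chi\ge0$ be continuous with compact support in $\{s>0:|s-s_0|<\eta-|a-b|\}$. The function $b'\mapsto\int\chi\,d\mu_{b'}$ vanishes almost everywhere near $b$, and it is continuous by (2). It therefore vanishes at $b$, which proves the implication.

If some $s_0\in S(b)$ had distance $\eta>|a-b|$ from $S(a)$, then $s_0>0$, and the implication would contradict $s_0\in\operatorname{supp}\mu_b$. Exchanging $a$ and $b$ gives the Hausdorff bound. ∎

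### A.6 Proof of Theorem 5

Theorem 3 with $s_0=0$ gives

$$\tilde g(b)\ge\tilde g(a)-|a-b|.\tag{7}$$

**Step 1: $b\mapsto\mu_b(\{0\})$ is analytic wherever $\tilde g>0$.** Suppose $\tilde g(a)>0$. By (7), there is $\varepsilon\in(0,a)$ such that $\mu_b((0,\varepsilon))=0$ whenever $|b-a|\le\varepsilon$. With $\zeta$ a standard normal variable, define

$$\Phi_k(b)=\int e^{-ks^2}\mu_b(ds)=\mathbb E\,F(b,\sqrt{2k}\,\zeta).$$

By Proposition 4, $\Phi_k$ extends to an entire function with $|\Phi_k(b)|\le2e^{k(\operatorname{Im}b)^2}$. The difference $\Phi_k-\Phi_{k+1}$ is therefore bounded by $4e^{(k+1)\varepsilon^2}$ on the complex disc $|b-a|\le\varepsilon$. On the real diameter of this disc, the gap gives the bound $e^{-k\varepsilon^2}$.

Apply the two-constants theorem on each half-disc. Near $a$, the harmonic measure of the diameter is at least $3/4$. So on a complex neighbourhood of $a$ that does not depend on $k$,

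$$|\Phi_k-\Phi_{k+1}|\le e^{-3k\varepsilon^2/4}\big(4e^{(k+1)\varepsilon^2}\big)^{1/4}=\sqrt2\,e^{\varepsilon^2/4}e^{-k\varepsilon^2/2}.$$

This is summable, so $\Phi_k$ converges uniformly there to a holomorphic function. For real $b$, the limit is $\mu_b(\{0\})$.

**Step 2: if $g(a)>0$, then $e=0$ on $T=\{b>0:|b-a|<g(a)\}$.** First suppose that $\|H_1\|\le Ln_0$ almost surely, allowing any background $B$. By (4) and (7), we have $e(a)=0$ and $\tilde g>0$ throughout $T$.

The set $\{e=0\}$ is closed in $T$, by continuity. It is also open. Indeed, at any of its points we have $g=\tilde g>0$, and parts (i) and (ii) of Lemma 10 exclude $e>0$ immediately to the left and to the right, respectively. Since $T$ is connected, $e=0$ on $T$.

Now take the original model, with $B=0$, under Assumption 3. Call a sample *heavy* if $\|H_i\|>Ln_0$. Build an auxiliary model whose background is the sum of the heavy samples among the first $N(a^2n_0)$, and whose summands have the law of $H_1\mathbf 1\{\|H_1\|\le Ln_0\}$. The heavy and light Poisson processes are independent, so this is a model of the form in Section A.1. Pass to a subsequence along which its limits exist.

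At $a$, the auxiliary model has the same law as the original one. By the bounded case, its function $e$ vanishes on $T$. At $b\in T$, the two models can be coupled to differ only by the heavy samples arriving between times $a^2n_0$ and $b^2n_0$. The rank inequality then gives

$$e(b)\le2|a^2-b^2|\,\limsup_{p\to\infty}\mathbb P(\|H_1\|>Ln_0).$$

By Assumption 3, the right side tends to zero as $L\to\infty$.

**Conclusion.** If $g(a)>0$, then on $T$ we have $g=\tilde g$ and $\rho(b)=1-\mu_b(\{0\})$. The gap inequality on $T$ follows from (7), and it is trivial when $|a-b|\ge g(a)$. Analyticity of $\rho$ follows from Step 1. ∎

### A.7 Proofs of the corollaries

**Corollary 6.** Theorem 5 forces $g(a_*)=0$, and hence $g(a)\le|a-a_*|$. Now apply (1). ∎

**Corollary 7.** Suppose there is a sequence of counterexamples with $p\to\infty$. Pass to a subsequence along which Assumption 2 holds, $n/n_0\to a^2$ and $m/n_0\to b^2$, with $a,b>0$. Assumption 3 holds because $K$ is fixed.

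If $g(a)=\infty$, then $g(b)=\infty$ by Theorem 5, and so $\rho(b)=0$. In that case $\Sigma_m$ has only $o_P(p)$ non-zero eigenvalues, a contradiction.

Otherwise, (1) gives $\sqrt{\lambda_r(\Sigma_n)/n_0}\le g(a)+o_P(1)$. By Theorem 5, only $o_P(p)$ non-zero eigenvalues $\lambda$ of $\Sigma_m$ satisfy $\sqrt{\lambda/n_0}<g(a)-|a-b|-\varepsilon/2$. Since $p\ge n_0$, the asserted event has probability tending to one, again a contradiction. ∎

**Corollary 8.** Since $C\preceq I$ and $Kn_0=p$,

$$V_\gamma(b)\le\frac1p\sum_j\frac{s_j(b)^2}{(s_j(b)^2+\gamma)^2}=\int\frac{s^2}{(s^2+\gamma)^2}\,\mu_b(ds)+o_P(1).$$

The integrand vanishes at zero and is at most $s^{-2}$ elsewhere. The restriction of $\mu_b$ to $(0,\infty)$ has mass $\rho(b)-e(b)\le\rho(b)$. By (4) and (7), it is supported in $[\,g(a)-|a-b|,\infty)$. The bound follows. ∎
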